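# Worst-Case Newton–Armijo Complexity of Double-Regularization Multiplier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pure dual double-regularization multiplier methods of Silva and Eckstein for complementarity problems. The subproblems are solved in exact arithmetic by Newton's method, with Armijo backtracking on the residual norm. For every penalty in their class whose derivative is homogeneous, convex and continuously differentiable, we construct smooth, strongly monotone problems in five variables on which subproblem $K$ takes $\Omega(2^K)$ Newton steps. For the neural penalty, $2^K$ may be replaced by a tower of twos of height $K$. The stepsizes may be constant or grow by up to a factor of ten per iteration. Conversely, for smooth strongly monotone problems of fixed dimension, and under a curvature condition met by the log-quadratic and neural penalties, the cost of a subproblem is at most polylogarithmic in the reciprocal of the smallest multiplier. With a constant stepsize, on five-variable problems with conditioning and data bounded by $Q$, the worst-case cost is therefore $2^{Q^{\Theta(1)}}$ for the log-quadratic penalty and a tower of height $Q^{\Theta(1)}$ for the neural penalty. A geometrically decreasing floor on the multipliers makes both costs polynomial.

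**Keywords:** methods of multipliers, complementarity, Newton's method, lower bounds

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Our subject is the cost of solving the complementarity problem

$$F(x)\ge0\qquad x\ge0\qquad\langle F(x),x\rangle=0\tag{1}$$

by smooth methods of multipliers. We work under a hypothesis much stronger than these methods need in order to converge:

**Assumption 1.1.** There are $\lambda,L_1,L_2>0$ such that $\langle F'(x)h,h\rangle\ge\lambda\|h\|^2$ and $\|F'(x)\|\le L_1$ for all $x,h$, and $F'$ is $L_2$-Lipschitz.

Problem (1) then has a unique solution $x^*$. Given a multiplier vector $y^k>0$ and a stepsize $\alpha_k>0$, a method of multipliers finds an approximate zero $x^{k+1}$ of

$$G_k(x)\stackrel{\rm def}=F(x)-P'(-\alpha_kx,y^k),\tag{2}$$

and then sets

$$y^{k+1}=P'(-\alpha_kx^{k+1},y^k).\tag{3}$$

Here $P'$ is the derivative of a penalty, with components $p(u_i,y_i)$. Extending work of Auslender et al. [1], Silva and Eckstein [12] established convergence for penalties conjugate to *double regularizations*. Their main examples are the *log-quadratic* and *neural* penalties,

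$$p(u,y)=\frac{u+(\mu-1)y+\sqrt{(u+(\mu-1)y)^2+4\mu y^2}}{2\mu},\tag{4}$$

$$p(u,y)=y\log_2\big(2^{u/y}+1\big),\tag{5}$$

both related to the smoothing functions of Chen and Mangasarian [6].

These penalties are attractive because they make $G_k$ smooth, so that Newton's method applies. The experiments in [12] accordingly measure cost by the total number of Newton steps taken with an Armijo line search, and they favor the neural penalty. The theory in [1, 12], however, concerns only the outer iterates. One might hope to extend it to a polynomial bound on Newton steps, at least under Assumption 1.1. We show that this is impossible, even in five variables.

The cause is that $y_i$ serves as both a multiplier and a smoothing parameter. While $x_i$ stays away from the boundary, $y_i$ tends to zero very quickly. Such fast decay is normally counted as an advantage, as in the quadratic convergence results of [1, 13] and [12, Proposition 3.11]. But if the constraint later comes back into play, almost no smoothing remains.

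Earlier negative results for Newton's method on complementarity problems are of a different kind. Ben Gharbia and Gilbert [2] showed that the undamped, nonsmooth Newton-min method can cycle. Dussault et al. [7] showed that one globalization of it can take $n$ iterations. Our construction borrows the use of circulant matrices from [2] and from Morris [11]. Steering Newton iterates with a purpose-built smooth function is familiar from Cartis et al. [5].

On the positive side, Burke and Xu [4] bound the number of Newton steps in a smoothing method that controls its smoothing parameter directly. Laude [10] obtains bounds for Bregman augmented Lagrangian methods by tying the stepsizes to self-concordance conditions. For (2) itself, the standard analysis of damped Newton methods [9, Chapter 8] gives a bound proportional to the Lipschitz constant of $G_k'$, which is of order $1/y_{\min}$ as the smallest multiplier $y_{\min}$ tends to zero. We know of no earlier lower bound caused by the decay of the multipliers.

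We obtain three results, all for exact arithmetic and the line search specified in Section 2. Write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

First, for every penalty of [12] with a homogeneous, convex, continuously differentiable $p$, subproblem $K$ can take $\Omega(2^K)$ Newton steps. For the neural penalty it can take $\Omega(\operatorname{tow}(K))$ steps. The examples have five variables and condition number $L_1/\lambda=O(K^2)$. They exist for any prescribed stepsizes with $\alpha_k\le\alpha_{k+1}\le10\alpha_k$.

Second, under a curvature condition satisfied by (4) and (5), and with the dimension and other data fixed, the factor $1/y_{\min}$ in the standard bound can be reduced to $\log^n(1/y_{\min})$.

Third, these bounds determine the type of worst-case growth. Take $n=5$, a constant stepsize and geometrically decreasing tolerances, and let $Q$ bound $1/\lambda$, $L_1$, $L_2$ and $\|F(0)\|$. The worst-case number of Newton steps needed to come within distance one of $x^*$ is as follows.

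| Method | Newton steps |
|---|---|
| Log-quadratic | $2^{Q^{\Theta(1)}}$ |
| Neural | $\operatorname{tow}(Q^{\Theta(1)})$ |
| Either, with $y^{k+1}$ kept above $2^{-k}$ | $Q^{O(1)}$ |

The worst-case ranking of the two penalties is thus the reverse of the empirical one.

Section 2 fixes the penalties and the algorithm. Sections 3 and 4 prove the lower and upper bounds. Section 5 derives the table and discusses the scope of the results.

## 2. Homogeneous penalties and damped Newton steps

We consider the following penalties.

**Assumption 2.1.** One has $p(u,y)=y\,\pi(u/y)$, where:

2.1.1. $\pi:\mathbb R\to\mathbb R_{++}$ is convex, strictly increasing and continuously differentiable.

2.1.2. For some $\mu\ge1$ and all $s\in\mathbb R$,

$$1+\frac s{\mu+1}\le\pi(s)\le\pi_\mu(s)\stackrel{\rm def}=\frac{s+\mu-1+\sqrt{(s+\mu-1)^2+4\mu}}{2\mu}.\tag{6}$$

Condition (6) is the envelope of [12, Proposition 5.1]. The function $\pi_\mu$ is the inverse of $t\mapsto(t-1)(\mu+1/t)$ on $\mathbb R_{++}$. The log-quadratic penalty has $\pi=\pi_\mu$, and the neural penalty satisfies (6) with $\mu=1$ by [12, Lemma 5.3].

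Both penalties also meet the next condition, which we use only for upper bounds.

**Assumption 2.2.** $\pi$ is twice continuously differentiable, and $\pi''(s)\le\Lambda/(1+|s|)$ for some $\Lambda$ and all $s$.

Let $\mathbf 1$ denote a vector of ones. Unmarked norms are Euclidean.

**Newton method of multipliers (NMM):** Fix $\sigma,\rho\in(0,1)$, stepsizes $\alpha_k>0$ and tolerances $\varepsilon_k>0$.

1. **Initialization:** Choose $x^0\in\mathbb R^n$ and set $y^0=\mathbf 1$.
2. **Subproblem $k=0,1,\dots$:** Set $w=x^k$. While $\|G_k(w)\|>\varepsilon_k$, take a *Newton step*:

   (a) Compute $d=-G_k'(w)^{-1}G_k(w)$.

   (b) Try lengths $1=t_0>t_1>\cdots$, tending to zero and satisfying $t_{i+1}\ge\rho t_i$. Accept the first $t$ for which
   $$\|G_k(w+td)\|\le(1-\sigma t)\|G_k(w)\|.\tag{7}$$

   (c) Replace $w$ by $w+td$.
3. **Update:** Set $x^{k+1}=w$ and define $y^{k+1}$ by (3).

The trial lengths may be chosen adaptively. Thus the NMM covers both plain halving and safeguarded interpolation rules such as those of [9, Chapter 8]. Since $G_k$ is continuously differentiable and strongly monotone, each subproblem ends after finitely many steps.

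Write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$, and define

$$\kappa=\lim_{s\to\infty}\pi'(s),\qquad\eta_0=1,\qquad\eta_{k+1}=p(-2\mu,\eta_k).$$

**Lemma 2.3.** *Under Assumption 2.1:*

(a) *$\pi(0)=1$, $0\le\pi'\le\kappa$, and $1/(\mu+1)\le\kappa\le1/\mu$. Also $\pi'(s)\to0$ as $s\to-\infty$, and $\pi(s)-\kappa s^+=o(|s|)$ as $|s|\to\infty$.*

(b) *For $u<0$, $p(u,y)$ increases with $y$, and $p(u,y)\le\min\{y,\mu y^2/|u|\}$.*

(c) *For $u\ge0$,*
$$y+\frac u{\mu+1}\le p(u,y)\le y+\kappa u,\qquad1-\frac u{(\mu+1)y}\le\frac{\partial p}{\partial y}(u,y)\le1.$$

(d) *$\log_2(1/\eta_{k+1})\ge2^{k+1}-1$. For the neural penalty, $\log_2(1/\eta_{k+1})\ge\operatorname{tow}(k)$.*

**Proof:** Part (a) follows from convexity, positivity, (6), and $\pi_\mu(s)/s\to1/\mu$ as $s\to\infty$.

For (b), both factors of $y\,\pi(u/y)$ increase with $y$, and $\pi(u/y)\le1$. If $s>0$, then $t=\pi_\mu(-s)\in(0,1)$ satisfies $st=(1-t)(1+\mu t)\le\mu$. Hence $\pi(-s)\le\mu/s$.

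The first pair of inequalities in (c) follows from (a) and (6). With $s=u/y$, we have $\partial p/\partial y=\pi(s)-s\pi'(s)$. This is at most $\pi(0)$ by convexity, and at least $1+s/(\mu+1)-s/\mu\ge1-s/(\mu+1)$.

Finally, (b) gives $\eta_{k+1}\le\eta_k^2/2$, proving the first claim in (d). For the neural penalty, $\eta_{k+1}\le2^{-2/\eta_k}/\ln2\le2^{-1/\eta_k}$, which proves the second. □

## 3. Lower bound analysis

We first exhibit a system on which the Newton iterates circle a point where three barely smoothed kinks meet. The line search lets them move outward by only a constant factor per step. We then build a complementarity problem that delivers the NMM to such a point.

Throughout the section, Assumption 2.1 holds and $\sigma,\rho$ are fixed.

### 3.1. A system with three kinks

Define

$$\vartheta=\frac{\rho(1-\sigma)}{12},\qquad\nu=\frac1{1-\sigma+\vartheta}\ge\frac{12}{13},\qquad A=\frac1{74}\begin{pmatrix}13&5&19\\19&13&5\\5&19&13\end{pmatrix}+\frac{\nu-1}4\mathbf 1\mathbf 1^{\!\top}.$$

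The symmetric part of $A$ is $\frac1{74}I+(\frac{12}{74}+\frac{\nu-1}4)\mathbf 1\mathbf 1^{\!\top}$, so

$$\langle Ah,h\rangle\ge\|h\|^2/74\qquad\forall h\in\mathbb R^3.\tag{8}$$

Let

$$v=v^0=(1,5,-2),\qquad v^1=(5,-2,1),\qquad v^2=(-2,1,5),$$

with indices read modulo 3. Let $E_j$ be the diagonal matrix whose only nonzero entry is a one in the position where $v^j$ is negative. Direct multiplication gives

$$(A+E_j)v^{j+1}=\nu\mathbf 1.\tag{9}$$

For $\xi\in\mathbb R^3$ and $\omega\in\mathbb R^2$, consider

$$g(\xi,\omega)=\big(A\xi-\nu\mathbf 1-\phi(\xi)-\omega_1Av,\ \ h_1(\omega_1),\ \ h_2(\omega_2)\big).\tag{10}$$

Here $\phi$ has components $\phi_i(\xi_i)=\beta_i\pi(-\xi_i/(\kappa\beta_i))$ with $\beta_i>0$. Each $h_i$ is continuously differentiable, with $m_i\le h_i'\le2m_i$ for some $m_i\ge1$.

**Lemma 3.1.** *There is $\delta\in(0,1/16)$, depending only on $\pi,\sigma,\rho$, with the following property. Apply steps (a)–(c) of the NMM to (10), starting from $(\xi^0,\omega^0)$. Suppose that $0<r_0\le\delta$ and*

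$$\|\xi^0-r_0v\|_\infty\le\frac{r_0}2,\qquad\max_i\beta_i\le\delta r_0,\qquad|h_1(0)|,\ |h_1(\omega_1^0)|,\ |h_2(\omega_2^0)|\le\delta.$$

*Then at least $\log_2(\delta/r_0)/\log_2(39/\rho)$ steps are taken before $\|g\|\le1$. Moreover, $|h_1|,|h_2|\le\delta$ and $|\omega_1|\le2\delta$ at every trial point.*

**Proof:** A trial step of length $t\le1$ multiplies $h_i$ by $1-tc_i$, where $c_i\in[1/2,2]$ is a ratio of two values of $h_i'$. So $|h_i|$ never increases, and $|\omega_1|\le|h_1(\omega_1)|+|h_1(0)|\le2\delta$. It also follows that the $\omega$-components of the Newton direction are at most $\delta$ in magnitude, and that the linearization errors in $h_1,h_2$ are at most $\delta t$.

Now suppose that an iterate $w=(\xi,\omega)$ satisfies

$$\|\xi-rv^j\|_\infty\le r/2\qquad\text{for some }j\text{ and some }r\in[r_0,\delta].$$

We claim that $\|g(w)\|>1$, that the accepted length $t$ lies in $[12r,39r/\rho]$, and that the next iterate satisfies $\|\xi^{\rm new}-tv^{j+1}\|_\infty\le t/2$. The lemma follows from this claim by induction.

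In the rest of the proof, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in everything except $\pi,\sigma,\rho$. The matrix $A$ is circulant, and we use only the sizes of the $\beta_i$ and of $\omega_1Av$. We may therefore take $j=0$.

Since $|\xi_i|\ge r/2$ and $\beta_i\le\delta r$, Lemma 2.3(a) gives

$$\phi'(\xi)=-E_0+o(1),\qquad|\phi_i(s)-s^-|\le o(1)\,(|s|+r)\quad\forall s\in\mathbb R.$$

Hence $g(w)=(-\nu\mathbf 1,0,0)+o(1)$, whose norm exceeds one for small $\delta$. By (8) and (9), the Newton direction $d$ has $\xi$-part $v^1+o(1)$.

Take any $t\in[12r,1]$. Along the step, $\xi_1$ remains positive, $\xi_2$ becomes negative, and $\xi_3$ becomes positive. Therefore

$$g(w+td)=(1-t)g(w)-\big(0,\ 2t-\xi_2,\ t-|\xi_3|,\ 0,\ 0\big)+o(1)\,t.$$

Put $\Delta=\xi_2+|\xi_3|\in[6r,8r]$. Taking the inner product with $g(w)$ and using $1/\nu=1-\sigma+\vartheta$, we obtain

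$$\frac{\langle g(w),g(w+td)\rangle}{\|g(w)\|^2}=1-\sigma t+\vartheta t-\frac\Delta{3\nu}+o(1)\,t.\tag{11}$$

Let $T=r/(\nu\vartheta)=(1+12/\rho)r$. Then $\Delta/(3\nu)\in[2\vartheta T,\frac83\vartheta T]$ and $\rho T\ge12r$, while $3T\le1$ for small $\delta$. There are two ranges of $t$ to examine:

1. $3T\le t\le1$. Here $\vartheta t-\Delta/(3\nu)\ge\vartheta t/9$. By (11) and the Cauchy–Schwarz inequality, (7) fails for small $\delta$.
2. $\rho T\le t\le T$. Here $\vartheta t-\Delta/(3\nu)\le-\vartheta t$. Since $g(w+td)-g(w)=O(t)$, the ratio $\|g(w+td)\|/\|g(w)\|$ equals the left side of (11) up to $O(t^2)=o(1)\,t$. So (7) holds for small $\delta$.

The line search cannot skip the second range. Thus the accepted length lies in $[\rho T,3T]\subset[12r,39r/\rho]$. Finally, for small $\delta$,

$$\|\xi^{\rm new}-tv^1\|_\infty\le5.5r+o(1)\,t\le t/2.\qquad\square$$

### 3.2. Construction of the problem

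Fix stepsizes satisfying

$$0<\alpha_k\le\alpha_{k+1}\le10\alpha_k\qquad\forall k.\tag{12}$$

Given a large integer $K$, set

$$M=K^2,\qquad\gamma=\kappa\alpha_K,\qquad\gamma_0=\kappa\alpha_0\le\gamma.$$

From here to the end of Section 3, asymptotic notation refers to $K\to\infty$, and "constant" means independent of $K$.

One variable $q$ will serve as a clock, with $F_q=\gamma M(q+8M)$. Call $\{(q^k,Y^k)\}_{k=1}^{K+1}$ a *clock run* if, with $Y^0=1$,

$$Y^{k+1}=p(-\alpha_kq^{k+1},Y^k),\qquad|\gamma M(q^{k+1}+8M)-Y^{k+1}|\le\gamma\qquad(0\le k\le K).\tag{13}$$

**Lemma 3.2.** *For large $K$, there is an integer $\tau\le-K^2$ such that every clock run satisfies $q^k=-8M(1+O(1/K))$ for $1\le k\le K+1$, and*

$$q^1,\dots,q^K\le\tau,\qquad q^{K+1}\ge\tau+\tfrac32,\qquad3\le q^{K+1}-q^K\le9.$$

**Proof:** Since $Y^k>0$, (13) gives $q^k>-8M-1$. By Lemma 2.3, $Y^{k+1}\le Y^k+\gamma(8M+1)$. Substituting the resulting bound on $Y^k$ into (13) gives $q^k=-8M+O(K)$, as asserted.

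In particular $q^k<0$, so $Y^k$ increases, and $q^k\le q^K+2/M$ for $k\le K$. Lemma 2.3(c) and the inequality $\alpha_K/(\mu+1)\ge\gamma/2$ give

$$4-o(1)\le q^{K+1}-q^K\le8+o(1).\tag{14}$$

Let $(\bar q^k,\bar Y^k)$ be the run in which all the residuals in (13) vanish, and put $\Delta_k=|Y^k-\bar Y^k|$. Then $\Delta_0=0$ and $|q^k-\bar q^k|\le(\Delta_k+\gamma)/(\gamma M)$.

For $k\ge1$, both $Y^k$ and $\bar Y^k$ are at least $8M\alpha_{k-1}(1-o(1))/(\mu+1)$. By Lemma 2.3(c) and (12), the derivative of $p(-\alpha_kq^{k+1},\cdot)$ between these two values lies in $[-\alpha_k/\alpha_{k-1},1]$. Also, $p$ is $\kappa$-Lipschitz in its first argument. Setting $\alpha_{-1}=\alpha_0$, we conclude that

$$\Big(1-\frac1M\Big)\frac{\Delta_{k+1}}{\alpha_k}\le\frac{\Delta_k}{\alpha_{k-1}}+\frac\kappa M\qquad(0\le k\le K).$$

Hence $\Delta_K=O(\gamma/K)$ and $q^K=\bar q^K+o(1)$. In view of (14), $\tau=\lceil\bar q^K\rceil+1$ has the required properties. □

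Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$. Let

$$\psi(q)=1-\chi(q-\tau),\qquad a=\max\{1,2\mu/\alpha_0\}.$$

For $x=(\xi,z,q)\in\mathbb R^3\times\mathbb R\times\mathbb R$, define $F=(F_\xi,F_z,F_q)$ by

$$\begin{aligned}F_\xi&=\gamma\big\{A[\xi-(z-a)v-H\psi(q)\mathbf 1]-\nu\chi(2-z/a)\mathbf 1\big\},\\F_z&=\gamma L\,[z-a-a\psi(q)],\\F_q&=\gamma M(q+8M).\end{aligned}\tag{15}$$

While $q\le\tau$, the first four variables are held away from the boundary, and their multipliers decay. Once $q$ passes $\tau$, the vector $\xi$ is sent toward the three kinks. The variable $z$ then switches on the term $-\nu\mathbf 1$ that appears in (10).

We choose the constants $L$ and $H$ in that order. With $\delta$ from Lemma 3.1, take

$$L\ge\max\Big\{4\Big(1+\frac1{\gamma_0}\Big),\ \frac1{\delta\gamma_0},\ \frac{2\nu}{1-\sigma}\Big\}.\tag{16}$$

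The block $\gamma^{-1}\partial F_\xi/\partial z$ is bounded independently of $L,H,K$. By (8), we may enlarge $L$ so that the symmetric part of the $(\xi,z)$ block of $F'/\gamma$ is at least $I/90$ everywhere.

Next define

$$\delta'=\frac\delta{100L},\qquad\zeta_0=1,\qquad\zeta_{k+1}=p(-3a\alpha_k,\zeta_k),$$

and take $H$ so large that

$$H\ge60a,\qquad\frac H2\ge10a+74\Big(1+\frac{\sqrt3}{\gamma_0}\Big),\qquad\pi\Big(-\frac{\alpha_0H}2\Big)\le\delta'\zeta_2.\tag{17}$$

The last row of $F'/\gamma$ is $(0,0,0,0,M)$, and the other entries of its last column are bounded by a constant. So for large $K$, Assumption 1.1 holds with

$$\lambda=\gamma/100,\qquad L_1=O(\gamma K^2),\qquad L_2=O(\gamma),\qquad\|F(0)\|=O(\gamma K^4).\tag{18}$$

The solution is $x^*=(\nu A^{-1}\mathbf 1,a,0)$, and it is strictly complementary. We denote the components of a multiplier vector by $y_1,y_2,y_3,y_z,y_q$.

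**Lemma 3.3.** *Apply the NMM to (15), with $K$ large, any $x^0$, and $\varepsilon_k\le\gamma_0$. Then, for $1\le k\le K$ and $i=1,2,3$,*

$$q^k\le\tau,\qquad|z^k-2a|\le\tfrac14,\qquad|\xi_i^k-H|\le\tfrac H2,\qquad\zeta_k\le y_z^k\le\eta_k,\qquad y_i^k\le\delta'\zeta_{k+1}.$$

**Proof:** The pairs $(q^k,y_q^k)$ form the beginning of a clock run. So $q^k\le\tau$ and $\psi(q^k)=1$. For the other assertions we use induction on $k$. Both the initialization and the induction hypothesis give $y_z^{k-1},y_i^{k-1}\le1$.

The stopping test implies $|\gamma L(z^k-2a)-y_z^k|\le\gamma$. Thus $z^k\ge2a-1/L>0$, and so $y_z^k\le1$. By (16), $|z^k-2a|\le1/4$. It follows that $\chi(2-z^k/a)=0$ and $2\mu\le\alpha_{k-1}z^k\le3a\alpha_{k-1}$. Lemma 2.3(b) now gives $\zeta_k\le y_z^k\le\eta_k$.

Let $\bar\xi=(z^k-a)v+H\mathbf 1$. This vector is positive and within $10a$ of $H\mathbf 1$ in each component. With $z^k,q^k$ fixed, the $\xi$-part of $G_{k-1}/\gamma$ is strongly monotone with modulus $1/74$. Its norm is at most $\sqrt3/\gamma_0$ at $\bar\xi$, and at most one at $\xi^k$. By (17), $|\xi_i^k-H|\le H/2$.

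For $k=1$, the bound on $y_i^k$ is the last condition in (17). For $k>1$, homogeneity, (12) and $H\ge60a$ give

$$y_i^k\le p\Big(-\frac{\alpha_{k-1}H}2,\ \delta'\zeta_k\Big)=\delta'\,p\Big(-\frac{\alpha_{k-1}H}{2\delta'},\ \zeta_k\Big)\le\delta'\,p(-3a\alpha_k,\zeta_k)=\delta'\zeta_{k+1}.\qquad\square$$

### 3.3. The lower bound

**Proposition 3.4.** *Suppose that Assumption 2.1 holds, $\sigma,\rho\in(0,1)$, and the stepsizes satisfy (12). For every sufficiently large $K$, there is a $C^\infty$ map $F:\mathbb R^5\to\mathbb R^5$ satisfying Assumption 1.1 and (18), with $\gamma=\kappa\alpha_K$, that has the following property. For any $x^0$, any tolerances $\varepsilon_k\le\kappa\alpha_0$, and any admissible trial lengths, each of the NMM iterates $x^1,\dots,x^K$ has a component at most $-K^2$, and subproblem $K$ takes at least*

$$\frac{\log_2(1/\eta_{K+1})}{\log_2(39/\rho)}\ \ge\ \frac{2^{K+1}-1}{\log_2(39/\rho)}$$

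*Newton steps. For the neural penalty, it takes at least $\operatorname{tow}(K)/\log_2(39/\rho)$ steps.*

**Proof:** Take $F$ from (15). The assertion about $x^1,\dots,x^K$ follows from Lemmas 3.2 and 3.3.

Dividing $G_K$ by $\gamma$ does not change the Newton iterates, and the subproblem continues as long as $g=G_K/\gamma$ has norm greater than one. For each of the five coordinates, put

$$\beta_i=y_i^K/\gamma,\qquad\phi_i(s)=p(-\alpha_Ks,y_i^K)/\gamma=\beta_i\pi(-s/(\kappa\beta_i)).$$

Then $g=F/\gamma-\phi$. Each $\phi_i$ is positive and convex, with slope in $[-1,0]$. For $s>0$, convexity gives $\phi_i(s)\le\beta_i$ and $|\phi_i'(s)|\le\beta_i/s$. By Lemma 3.3, $\beta_1,\beta_2,\beta_3,\beta_z=o(1)$.

The last component $g_q$ depends only on $q$ and has slope in $[M,M+1]$. A full Newton step therefore multiplies the distance to its zero $q^*$ by at most $1/M$. Appending $q^*$ to $q^1,\dots,q^K$ gives a clock run, so $q^*\ge\tau+3/2$ and $3\le q^*-q^K\le9$.

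We now follow the first two Newton steps.

*First step.* Near $x^K$, one has $\psi\equiv1$ and $\chi(2-z/a)\equiv0$. Thus $F$ is affine there, while the first four $\phi_i$ and their derivatives are $o(1)$. The full step leads to $\hat w=(\hat\xi,\hat z,\hat q)$ with

$$\hat\xi=av+H\mathbf 1+o(1),\qquad\hat z=2a+o(1),\qquad\hat q=q^*+O(1/M).$$

Since $\|g(x^K)\|\ge3M$ and $\|g(\hat w)\|=O(1)$, this step is accepted.

*Second step.* Near $\hat w$, one has $\psi\equiv0$ and $\chi(2-z/a)\equiv0$. In particular, $g_z(\hat w)=La+o(1)>1$, so another step is taken. Let $\ell_i$ be the tangent to $\phi_i$ at $\hat w_i$. The full step leads to $\tilde w=(\tilde\xi,a+r,\tilde q)$, where $\tilde q=q^*+O(1/M^2)$ and

$$Lr=\ell_z(a+r),\qquad A(\tilde\xi-rv)=\big(\ell_i(\tilde\xi_i)\big)_{i=1}^3.$$

The first equation can be written $(L-\phi_z'(\hat z))r=\ell_z(a)$. Since $0<\ell_z(a)\le\phi_z(a)$, we have $0<r\le\phi_z(a)/L$. Consequently $a+r<\hat z<3a$, and so $Lr\ge\phi_z(\hat z)\ge\phi_z(3a)$. Lemma 3.3 and (16) now give

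$$\frac{\zeta_{K+1}}{\gamma L}\le r\le\frac{\eta_{K+1}}{\gamma L}\le\delta\eta_{K+1},\qquad\beta_i\le\frac{\delta'\zeta_{K+1}}\gamma\le\frac{\delta r}{100}\quad(i=1,2,3).\tag{19}$$

Let $D=\operatorname{diag}(-\phi_i'(\hat\xi_i))$, which is nonnegative and $o(1)$. The second equation becomes

$$(A+D)(\tilde\xi-rv)=(\ell_i(0))_{i=1}^3-rDv,\qquad\text{where }0<\ell_i(0)\le\beta_i.$$

By (8) and (19), for large $K$,

$$\|\tilde\xi-rv\|\le74\big(\sqrt3\,\delta/100+o(1)\big)r\le r/2.\tag{20}$$

At $\tilde w$ we have $\chi(2-z/a)=1$, so $g(\tilde w)=(-\nu\mathbf 1,0,0)+o(1)$. Since $\sqrt3\,\nu<(1-\sigma)La$ by (16), this step is also accepted.

*Remaining steps.* On the open set $U=\{|z-a|<1/4,\ q>\tau+1\}$, the map $g$ coincides with (10), where

$$\omega=(z-a,q),\qquad h_1(\omega_1)=L\omega_1-\phi_z(a+\omega_1),\qquad h_2=g_q.$$

The values of $h_1,h_2$ at $\tilde w$ are $o(1)$, and so is $h_1(0)$. Together with (19) and (20), this verifies the hypotheses of Lemma 3.1 with $r_0=r$.

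That lemma shows that all subsequent trial points for (10) satisfy $|z-a|\le2\delta$ and $|q-q^*|\le\delta$. They therefore lie in $U$, and the two systems generate the same iterates. Since $\delta/r\ge1/\eta_{K+1}$, the result follows from Lemmas 3.1 and 2.3(d). □

The example also applies to the adaptive stepsize rule of [12, Section 6], used without diagonal scaling. That rule starts at $\alpha_0=10$ and multiplies the stepsize by ten whenever the infeasibility fails to halve. Construct $F$ for $\alpha_k=10^{k+1}$ and start from $x^0=0$. For $1\le k\le K$, the infeasibility of $x^k$ is $|q^k|=8K^2(1+O(1/K))$, so the rule generates exactly these stepsizes.

## 4. Upper bound analysis

The example spends one Newton step on each scale between the smoothing parameter and one. We now show that the number of steps is always bounded by a power of the number of scales. The idea is that kinks can force short steps only while the iterates move across them in a definite direction.

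Suppose that Assumptions 1.1, 2.1 and 2.2 hold, and fix one subproblem. Write $\alpha=\alpha_k$, $y=y^k$, $y_{\min}=\min_iy_i$ and $G=G_k/\lambda$. Define

$$B=\frac{L_1+(1+\Lambda)\alpha}\lambda\ge1,\qquad B_2=\frac{L_2}\lambda,\qquad b=\frac{y_{\min}}\alpha,\qquad\theta=\frac{1-\sigma}{768B^5}.$$

The Jacobian is $J(x)=F'(x)/\lambda+D(x)$, where $D$ is diagonal with $D_{ii}(x)=(\alpha/\lambda)\pi'(-\alpha x_i/y_i)\ge0$. Its symmetric part is at least the identity, and

$$\|F'(x)/\lambda\|+\|D(x)\|\le B,\qquad\Big|\frac{\partial D_{ii}}{\partial x_i}\Big|\le\frac B{b+|x_i|}.\tag{21}$$

Let step $j$ start at $w^j$, with direction $d^j$ and accepted length $t_j$. Put

$$g_j=\|G(w^j)\|,\qquad u^j=d^j/g_j,\qquad\ell_j=t_jg_j,\qquad T_j=\sum_{i<j}\ell_i.$$

Then $\|u^j\|\le1$, $w^{j+1}=w^j+\ell_ju^j$, and $g_{j+1}\le g_j-\sigma\ell_j$.

An *$h$-block* is a set of consecutive step indices $j$, with first element $j_0$, such that

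$$T_j\le T_{j_0}+h\quad\text{for all its elements},\qquad0<h\le\theta\min\{g_{j_0},1/B_2\}.$$

Coordinate $i$ is *near* for this block if $b+|w_i^{j_0}|<h/\theta$.

**Lemma 4.1.** *Let $\Gamma=2+\sqrt n/\theta^2$, and let $l\ge0$ be an integer. An $h$-block with $h\le2^l\theta b$ and at most $m$ near coordinates has at most*

$$N(m,l)\stackrel{\rm def}=(1+1/\rho)(1+\Gamma l)^m$$

*elements.*

**Proof:** We use induction on $l$. Let $I$ be the set of near coordinates and $O$ its complement. If $l=0$, then $I$ is empty, and case 1 below will apply.

Let $D^I$ and $D^O$ denote $D$ with only the indicated diagonal entries retained, and set $\bar J=F'(w^{j_0})/\lambda+D^O(w^{j_0})$. If $\|x-w^{j_0}\|\le2h$, then $b+|x_i|\ge h/(2\theta)$ for $i\in O$. By (21),

$$\|J(x)-\bar J-D^I(x)\|\le2hB_2+4\theta B\le6\theta B.\tag{22}$$

For $j$ in the block, $\|G(w^j)-G(w^{j_0})\|\le\theta Bg_{j_0}$. Hence $g_j\ge g_{j_0}/2\ge h$, and the unit vector $-G(w^j)/g_j$ is within $2\theta B$ of $e=-G(w^{j_0})/g_{j_0}$. The Newton equation and (22) give

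$$\|(\bar J+D^I(w^j))u^j-e\|\le8\theta B.$$

When $I\ne\emptyset$, we eliminate the coordinates in $O$. Define

$$S=\bar J_{II}-\bar J_{IO}\bar J_{OO}^{-1}\bar J_{OI},\qquad c=e_I-\bar J_{IO}\bar J_{OO}^{-1}e_O,\qquad\theta_1=\frac{1-\sigma}{4B},$$

omitting the terms involving $O$ if it is empty. We have $\|\bar J_{OO}^{-1}\|\le1$, so $\|S\|\le2B^2$. Also $\langle S\xi,\xi\rangle\ge\|\xi\|^2$, since the left side equals $\langle\bar J\hat\xi,\hat\xi\rangle$ for the extension $\hat\xi$ of $\xi$ with $(\bar J\hat\xi)_O=0$. Elimination yields

$$(S+D_{II}(w^j))u_I^j=c+f^j,\qquad\|f^j\|\le16\theta B^2=\frac{\theta_1}{12B^2}.\tag{23}$$

The vector $c$ is the same throughout the block. We distinguish two cases.

1. *$I=\emptyset$ or $\|c\|\le\theta_1$.* Then $\|u_I^j\|\le2\theta_1$. For $0<\ell\le h$ and $x$ between $w^j$ and $w^j+\ell u^j$, (22) gives
$$\|(J(x)-J(w^j))u^j\|\le12\theta B+2B\theta_1\le1-\sigma.$$
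Integrating, we obtain $\|G(w^j+\ell u^j)\|\le g_j-\sigma\ell$. So every trial length $t$ with $tg_j\le h$ satisfies (7). Since $g_j\ge h$, it follows that $\ell_j\ge\rho h$. The block thus has at most $1+1/\rho$ elements.

2. *$I\ne\emptyset$ and $\|c\|>\theta_1$.* Here $l,m\ge1$. Since $\|S+D_{II}\|\le3B^2$, (23) gives $\|u_I^j\|\ge\|c\|/(4B^2)$. Therefore
$$\langle c,u_I^j\rangle\ge\|u_I^j\|\big(\|u_I^j\|-\|f^j\|\big)\ge\frac{\|c\|^2}{24B^4}\ge8\theta\|c\|.$$
So $z_j=\langle c,w_I^j\rangle/\|c\|$ increases by at least $8\theta\ell_j$ at step $j$. The indices with $|z_j|\le2\theta h$ are consecutive, and their values $T_j$ span at most $h/2$.

   The other indices form at most two consecutive sets. At each of these indices, some $i\in I$ has $|w_i^j|>2\theta h/\sqrt n$. Put $h'=2\theta^2h/\sqrt n\le h/2$, and split the two sets into at most $2(1+h/h')=\Gamma$ pieces, each with $T$-span at most $h'$.

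   Throughout the original block, $g_j\ge g_{j_0}/2$ and $b+|w_i^j|\ge h/(2\theta)$ for $i\in O$. Hence the central set, if nonempty, is an $(h/2)$-block, the other pieces are $h'$-blocks, and none has a near coordinate outside $I$. Each $h'$-block also has some coordinate in $I$ that is not near. By induction, the number of elements is at most
$$N(m,l-1)+\Gamma N(m-1,l-1)\le N(m,l).\qquad\square$$

**Proposition 4.2.** *Under Assumptions 1.1, 2.1 and 2.2, suppose that $R=\|G_k(x^k)\|>\varepsilon_k$. Then subproblem $k$ takes at most*

$$C\,B^{10n+5}\Big(1+\frac{L_2R}{\lambda^2}+\ln\frac R{\varepsilon_k}\Big)\Big(1+\Big[\log_2\frac{\alpha_kR}{\lambda y_{\min}}\Big]^+\Big)^n$$

*Newton steps, where $C$ depends only on $n,\sigma,\rho$.*

**Proof:** Partition the steps successively into maximal $h$-blocks, taking $h=\theta\min\{g_{j_0},1/B_2\}$ each time. From the start of one block to the start of the next, $g_j$ falls by at least $\sigma h$. So $B_2g_j+\ln g_j$ falls by at least $\sigma\theta$. Since $g_0=R/\lambda$, there are at most

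$$1+\frac{L_2R/\lambda^2+\ln(R/\varepsilon_k)}{\sigma\theta}$$

blocks. Apply Lemma 4.1 to each, with $m=n$ and $l=\lceil[\log_2(g_0/b)]^+\rceil$. The result follows from $1/\theta=O(B^5)$ and $\Gamma=O(\sqrt nB^{10})$. □

## 5. Total cost of the log-quadratic and neural methods

For $Q\ge2$, let $\mathcal F_n(Q)$ consist of the maps on $\mathbb R^n$ that satisfy Assumption 1.1 with $\lambda=1/Q$ and $L_1=L_2=Q$, and have $\|F(0)\|\le Q$. In this section we fix $n$, the penalty, $\sigma$, $\rho$, and

$$x^0=0,\qquad\alpha_k\equiv\alpha,\qquad\varepsilon_k=2^{-k}\varepsilon_0,\qquad0<\varepsilon_0\le\min\{1,\kappa\alpha\}.$$

Constants may depend on these choices, but not on $Q$ or $F$. Besides (3), we consider the *safeguarded* update

$$y_i^{k+1}=\max\big\{p(-\alpha x_i^{k+1},y_i^k),\ 2^{-k}\big\}.\tag{24}$$

Restricting the movement of multipliers is an established practical device; see for example [3].

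We first check that the number of outer iterations is polynomial. The argument uses the Fejér inequality of [1] and [12, Lemma 3.4].

**Lemma 5.1.** *Under Assumption 2.1, and with either update, there is a constant $c$ such that for all $F\in\mathcal F_n(Q)$:*

(a) *$\|x^k\|$, $\|y^k\|$ and $\|G_k(x^k)\|$ are at most $Q^c$ for all $k$.*

(b) *If $0<\epsilon\le1$ and $k\ge Q^c\log_2(2/\epsilon)$, then $\|x^k-x^*\|\le\epsilon$.*

**Proof:** For scalars $\tilde y=p(u,y)$, the envelope (6) says that

$$(\tilde y-y)(\mu+y/\tilde y)\le u\le(\mu+1)(\tilde y-y).$$

Multiply the left inequality by $-\tilde y$ and the right one by $z\ge0$, and add. Since $\mu\ge1$, we obtain

$$(z-\tilde y)u\le\frac{\mu+1}2\big[(z-y)^2-(z-\tilde y)^2\big].\tag{25}$$

Now let $y^*=F(x^*)$ and $\tilde y=P'(-\alpha x^{k+1},y^k)$, and put $e_k=\|y^k-y^*\|$ and $\tilde e=\|\tilde y-y^*\|$. Summing (25) over the coordinates, and using $\langle\tilde y-y^*,x^*\rangle\ge0$, gives

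$$\alpha\langle\tilde y-y^*,x^{k+1}-x^*\rangle\le\frac{\mu+1}2(e_k^2-\tilde e^2).$$

The map $F^{-1}$ is $Q$-Lipschitz and strongly monotone with modulus $Q^{-3}$, and $\|F(x^{k+1})-\tilde y\|\le\varepsilon_k$. So the inner product is at least $Q^{-3}\tilde e^2-Q\varepsilon_k\tilde e$. Solving the resulting quadratic inequality, we find

$$\tilde e\le\omega e_k+Q^4\varepsilon_k,\qquad\omega=\max\Big\{\frac34,\ \Big(1+\frac{2\alpha}{(\mu+1)Q^3}\Big)^{-1/2}\Big\}.$$

With either update, $e_{k+1}\le\tilde e+\sqrt n\,2^{-k}$. Hence

$$e_k\le\omega^k\big(e_0+4Q^4+4\sqrt n\big),\qquad\|x^{k+1}-x^*\|\le Q(\tilde e+\varepsilon_k).$$

Strong monotonicity gives $\|x^*\|\le Q\|F(0)\|\le Q^2$, so $e_0=O(Q^3)$. Also $1-\omega=\Omega(Q^{-3})$. These estimates prove (b) and the first two bounds in (a). The third follows from $\|G_k(x^k)\|\le\|F(x^k)\|+\|y^k\|+\alpha\|x^k\|$. □

Let $W(Q)$ be the supremum, over $F\in\mathcal F_5(Q)$ and all admissible trial lengths, of the number of Newton steps the NMM takes before producing some $x^k$, $k\ge1$, with $\|x^k-x^*\|\le1$.

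**Proposition 5.2.** *For each penalty satisfying Assumption 2.1, there are $c_1,c_2>0$ such that the following hold for large $Q$:*

(a) *$W(Q)\ge2^{c_1Q^{1/4}}$.*

(b) *For the log-quadratic penalty with any $\mu\ge1$, $W(Q)\le2^{Q^{c_2}}$.*

(c) *For the neural penalty, $\operatorname{tow}(\lfloor c_1Q^{1/4}\rfloor)\le W(Q)\le\operatorname{tow}(\lceil Q^{c_2}\rceil)$.*

**Proof:** By (18), the map of Proposition 3.4 belongs to $\mathcal F_5(Q)$ for some $K=\Theta(Q^{1/4})$. None of $x^1,\dots,x^K$ is within distance one of $x^*\ge0$, so all the steps of subproblem $K$ are counted. This proves both lower bounds.

For the upper bounds, let $m_k=\max\{1,1/\min_iy_i^k\}$. By Lemma 5.1 and Proposition 4.2, at most $Q^{O(1)}$ subproblems are needed, and subproblem $k$ costs at most

$$Q^{O(1)}(1+k)(1+\log_2m_k)^n\tag{26}$$

steps, with $n=5$. Put $Z=\max\{1,\alpha Q^c\}$, with $c$ from Lemma 5.1. Then $y_i^{k+1}\ge p(-Z,1/m_k)$.

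For the log-quadratic penalty and $s>0$, the number $t=\pi_\mu(-s)$ satisfies $st=(1-t)(1+\mu t)\ge1-t$. So $t\ge1/(1+s)$ and $m_{k+1}\le2Zm_k^2$. Hence $\log_2m_k\le2^k\log_2(2Z)$, proving (b).

For the neural penalty, $\pi(-s)\ge2^{-s}$, so $m_{k+1}\le2^{2Zm_k}$. The numbers $n_k=4Zm_k\ge4$ then satisfy $n_{k+1}\le4Z\,2^{n_k/2}\le2^{n_k}$. Thus $m_k\le\operatorname{tow}(k+\lceil4Z\rceil)$, which completes (c). □

**Proposition 5.3.** *Under Assumptions 2.1 and 2.2, and for any fixed $n$, the NMM with update (24) finds $x^k$ with $\|x^k-x^*\|\le\epsilon$ in at most*

$$Q^{O(1)}\log_2^{\,n+2}(2/\epsilon)$$

*Newton steps, for all $F\in\mathcal F_n(Q)$ and $0<\epsilon\le1$.*

**Proof:** The estimate (26) holds for either update and any fixed $n$. Under (24), $m_k\le2^k$. Sum (26) over the $Q^{O(1)}\log_2(2/\epsilon)$ subproblems allowed by Lemma 5.1. □

### 5.1. Scope of the results

The lower bound does not depend on a particular starting point $x^0$, on exact solution of the subproblems, or on particular backtracking factors. It does depend on exact arithmetic, since the multipliers involved would underflow in floating point. It also depends on the affine pieces of (15), which place the second Newton iterate extremely close to the kinks. It is thus a worst-case statement, and we make no claim about typical problems or about the failures reported in [12].

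The effect comes from the way these penalties lose smoothness as $y\to0$. For comparison, the cubic penalty of Eckstein and Ferris [8] has $p(u,y)=((\sqrt y+u)^+)^2$, whose derivative in $u$ is 2-Lipschitz for every $y$. Its subproblem Jacobians therefore have a Lipschitz constant independent of the multipliers.

Proposition 4.2 also applies to subproblems with the primal proximal term of [12, Section 5.1], since that term changes only $\lambda$ and $L_1$. We have not proved the lower bound for that variant, nor for affine $F$. We also do not know the best exponent of the logarithm in Proposition 4.2.
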